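# Sharp Efficiency Bounds for Least Squares Minimax Designs under M-Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite design space, with model errors bounded in sum of squares, the asymptotic minimax design problem for an M-estimate differs from that for Least Squares only through a tuning constant. Hu and Wiens (2026) recommend ignoring the difference. We find the worst-case cost of doing so, for designs with continuous weights. Let $\varrho$ be the ratio of the smaller to the larger of the two asymptotic variances. The efficiency of the Least Squares design has infimum exactly $\varrho$, over all regression models and all sizes of model error. The best guarantee for any one design serving both estimates is $\sqrt\varrho$. For the $L_1$ estimate and Normal errors these values are $2/\pi$ and $\sqrt{2/\pi}$. With one parameter the infimum is $\varrho(2-\varrho)$, while with two or more the worst-case loss of efficiency is of first order in $1-\varrho$. The cause is that the variance–bias frontier can, after rescaling, approximate any finite staircase starting at zero bias. If estimation weights are optimized along with the design, the sharp bound improves to $4\varrho/(1+\varrho)^2$.

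**Keywords:** efficiency; finite design space; misspecified model; regression design; tuning constant; variance–bias frontier.

## 1. Introduction and summary

Minimax robust designs balance the variance of a fitted response against the largest bias that an incorrect model can cause. The subject goes back to Box and Draper (1959) and Huber (1975), and Wiens (2018) treats finite design spaces. Most of this work concerns Least Squares (LS). Designs for M-estimates were studied by Wiens (1994), and Wiens and Wu (2010) found in simulations that the choice of estimate mattered little.

Hu and Wiens (2026) explain this finding. They show that the asymptotic maximum loss of an ordinary M-estimate is that of LS, with the error variance $\sigma^2$ replaced by the asymptotic variance $\sigma_M^2$. The replacement changes only a tuning constant $\nu\in(0,1)$, and by at most $.1124$ for Huber estimates under Normal errors. From this bound and from polynomial examples they conclude that one design can be used for all M-estimates. They give no bound on the resulting loss of efficiency.

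One bound is immediate. With $r=\sigma_M^2/\sigma^2$, the efficiency is at least $\varrho=\min(r,1/r)$. This looks crude, since the loss is stationary at an optimal design, and a small error in tuning would be expected to have a second-order effect. In this article we show that the bound cannot be improved.

In §2.2 we show that there are $p$-parameter models in which the LS design has efficiency at most $\varrho+O(1/p)$, and that for fixed $p$ the bound $\varrho$ is not approached. We also find the best guarantee for a compromise design, and solve the case $p=1$ exactly. The extremal examples have large design spaces and $\nu$ near $1$.

In §2.3 we show that the trade-off between variance and maximum bias can have essentially any decreasing shape. It follows that minimax designs can miss, by an arbitrarily large factor, the least variance attainable under a bound on the bias. This corrects an assertion of Wiens (2025). The models are constructed in §3.

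In §4 we show that optimizing the estimation weights makes the loss of efficiency second order in every model. Examples and limitations are in §5, and proofs are in the Appendix.

## 2. Minimax robustness of design

### 2.1 The criterion

A *model* is a design space $\chi=\{x_1,\dots,x_N\}$ with regressors $f(x_i)\in\mathbb R^p$, where $N>p$ and $A=\sum_i f(x_i)f^T(x_i)$ is invertible. The mean response is $f^T(x)\theta+\tau(x)$, where

$$\sum_i f(x_i)\tau(x_i)=0,\qquad \sum_i\tau^2(x_i)\le\kappa^2/n .$$

The random errors are i.i.d. and symmetric, with variance $\sigma^2$. A *design* is a probability mass function $\xi$ on $\chi$. Put

$$M=\sum_i\xi_if(x_i)f^T(x_i),\qquad M_2=\sum_i\xi_i^2f(x_i)f^T(x_i),$$

and, for invertible $M$,

$$V(\xi)=\operatorname{tr}(AM^{-1}),\qquad B(\xi)=ch_{\max}(AM^{-1}M_2M^{-1}).$$

Here $ch_{\max}$ is the largest eigenvalue. Singular designs have infinite loss.

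Theorem 2 of Hu and Wiens (2026) states that the maximum over $\tau$ of the asymptotic integrated mean squared error of an M-estimate is $(\sigma_M^2V+\kappa^2B)/n$. Here $\sigma_M^2=E\psi_\sigma^2/(E\psi_\sigma')^2$, and $\psi_\sigma$ is the scaled score function, assumed odd, monotone and smooth. Like them, we also apply this criterion to Huber's (1964) scores and to their $L_1$ limit. For Normal errors these give $1<r\le\pi/2$.

We therefore study

$$J_a(\xi)=aV(\xi)+B(\xi),\qquad a=\sigma_M^2/\kappa^2 .$$

The tuning constant of Hu and Wiens is $\nu=1/(1+a)$. Let $\xi_a$ denote any minimizer of $J_a$, called a *minimax design*. One exists, because the sublevel sets of $V$ are compact and $B$ is continuous on them. Define

$$\operatorname{eff}_a(\xi)=J_a(\xi_a)/J_a(\xi).$$

If LS corresponds to $a$, then the M-estimate corresponds to $ra$. The quantity of interest is thus $\operatorname{eff}_{ra}(\xi_a)$.

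### 2.2 Efficiency under a change of estimate

Throughout, $r\neq1$ is positive and $\varrho=\min(r,1/r)$.

**Theorem 1.** *(i) In every model with $p$ parameters, and for every $a>0$,*

$$\operatorname{eff}_{ra}(\xi_a)\ \ge\ \varrho+\frac{\varrho^2(1-\varrho)}{500\,p^2}.$$

*The design $\xi_{a\sqrt r}$ has efficiency at least $\sqrt\varrho$ at every value between $a$ and $ra$.*

*(ii) There is a constant $C$, depending only on $r$, with the following property. For each $p$ there are a $p$-parameter model and an $a>0$ such that every minimax design $\xi_a$ has*

$$\operatorname{eff}_{ra}(\xi_a)\le\varrho+C/p .$$

*(iii) For each $p$ there are also a $p$-parameter model and an $a>0$ such that every design $\xi$ has*

$$\min\{\operatorname{eff}_a(\xi),\operatorname{eff}_{ra}(\xi)\}\le\sqrt\varrho+C/p .$$

By (iii), no method of constructing a single design has a better guarantee over all models than tuning to the geometric mean of the two variances.

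Let $E_p(r)$ be the infimum of $\operatorname{eff}_{ra}(\xi_a)$ over all $p$-parameter models, all $a>0$ and all minimax designs. Theorem 1 gives $E_p(r)\to\varrho$ as $p\to\infty$. The next result shows that the expected second-order behaviour holds in all models only when $p=1$.

**Theorem 2.** *(i) $E_1(r)=\varrho(2-\varrho)=1-(1-\varrho)^2$.*

*(ii) For every $p\ge2$,*

$$E_p(r)\le\frac{1+4\varrho}{4+\varrho}=1-\frac{3(1-\varrho)}{4+\varrho}.$$

### 2.3 The variance–bias frontier

The *frontier* of a model is the lower boundary of the set of attainable pairs $(V,B)$. If it were convex, varying $\nu$ would trace all of it. This is the basis of the equivalence of compound and constrained designs for convex criteria (Cook and Wong 1994). Here the frontier can be any staircase, up to scale and an arbitrarily small error.

**Theorem 3.** *Let $v_0>v_1>\dots>v_K>0$, let $0=b_0<b_1<\dots<b_K$, and let $\varepsilon>0$. There are a model and a number $\Lambda>0$ such that $\bar V=V/\Lambda^2$ and $\bar B=B/\Lambda$ have the following properties.*

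*(i) For each $k$, some design has $\bar V\le v_k+\varepsilon$ and $\bar B\le b_k+\varepsilon$.*

*(ii) For each nonsingular design there is a $k$ with $\bar V\ge v_k-\varepsilon$ and $\bar B\ge b_k-\varepsilon$.*

Wiens (2025) considers minimizing $V$ subject to a bound on $B$. His Theorem 1 shows that a minimax design solves this problem when the bound equals its own maximum bias, and that statement is unaffected by our results. The accompanying text asserts that minimax designs furnish the solution for every bound. That assertion fails.

**Corollary 1.** *For every $T>1$ there are a model and a feasible bound on $B$ with the following property. For every $\nu\in[0,1]$, any minimizer of $(1-\nu)V+\nu B$ that meets the bound has $V$ at least $T$ times the constrained minimum.*

## 3. Construction of least favourable models

It is convenient to specify separately the cost of an observation and its exposure to model error. A *scheme* is a finite list of *types* $t$. Each has a vector $g_t\in\mathbb R^p$, a cost $c_t>0$ and a bias coefficient $b_t\ge0$. We require that the types with $b_t=0$ be exactly the $p$ coordinate vectors, each listed once.

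An *allocation* is a vector $\lambda\ge0$ for which $M=\sum_t\lambda_tg_tg_t^T$ is invertible. Define

$$\mathcal V(\lambda)=\Big(\sum_tc_t\lambda_t\Big)\operatorname{tr}M^{-1},\qquad
\mathcal B(\lambda)=\max_{\|z\|=1}\sum_tb_t\big(\lambda_tg_t^TM^{-1}z\big)^2,$$

and $\mathcal J_a=a\mathcal V+\mathcal B$. All three are unchanged when $\lambda$ is rescaled.

Given a large $\Lambda$, form a model that has $n_t$ points with regressor $g_t/\sqrt{c_t}$, where

$$n_t=\lceil\Lambda^2c_t\rceil\ \text{ if }b_t=0,\qquad n_t=\lceil\Lambda c_t/b_t\rceil\ \text{ if }b_t>0 .$$

Points of one type can be viewed as differing in a factor omitted from the fit. A design $\xi$ determines an allocation by $\lambda_t=(\text{mass on type }t)/c_t$. Call $\xi$ *even* if it is constant within each type. Up to scale, every allocation comes from an even design.

**Lemma 1.** *Fix a scheme and let $\Lambda\to\infty$. Uniformly over nonsingular designs,*

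$$V(\xi)/\Lambda^2=(1+O(\Lambda^{-1}))\,\mathcal V(\lambda),\qquad
B(\xi)/\Lambda\ge\mathcal B(\lambda)+O(\Lambda^{-1})(\mathcal V(\lambda)+\mathcal B(\lambda)).$$

*The second relation is an equality for even designs. Hence, for fixed $a>0$,*

$$J_{a/\Lambda}(\xi)/\Lambda\ge(1+O(\Lambda^{-1}))\,\mathcal J_a(\lambda),$$

*again with equality for even designs.*

Our main scheme has $m$ treatments and instruments $k=0,\dots,K$. Instruments with larger index are cheaper and more exposed to model error. Each instrument other than $0$ has an unknown offset, which can be calibrated separately.

Let $e_1,\dots,e_m,u_1,\dots,u_K$ be the coordinate vectors of $\mathbb R^{m+K}$, and put $u_0=0$. Take $v_k,b_k$ as in Theorem 3. For constants $H,c>0$, put $h^2=1/(Hm)$. The *offset scheme* is as follows.

| Type | Vector | Cost | Bias coefficient | Allocation |
|---|---|---|---|---|
| treatment $j$, instrument $k\ge0$ | $e_j+hu_k$ | $v_k/m^2$ | $b_k$ | $\lambda_{jk}$ |
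| calibration of instrument $k\ge1$ | $u_k$ | $c$ | $0$ | $\mu_k$ |

Using a single instrument gives one corner of the staircase. If instruments are mixed within many treatments, an unweighted fit estimates the offsets from the differences between instruments. Since $h$ is small, this magnifies the model error, and so the designs that would interpolate between corners are poor.

To make this precise, put $w_j=\sum_{k\ge0}\lambda_{jk}$, $\pi_{jk}=\lambda_{jk}/w_j$ and $\pi_j=(\pi_{j1},\dots,\pi_{jK})^T$. Define

$$W=h^2\sum_jw_j\big(\operatorname{diag}(\pi_j)-\pi_j\pi_j^T\big),\qquad G=\operatorname{diag}(\mu)+W,\qquad
\zeta=\frac{\|W\|}{\|W\|+\max_k\mu_k}.$$

An unmarked matrix norm is the spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 2.** *In the offset scheme every allocation satisfies*

*(a) $\operatorname{tr}M^{-1}\ge\sum_jw_j^{-1}+\operatorname{tr}G^{-1}$;*

*(b) $\mathcal B\ge b_k\pi_{jk}^2/(1+h^2)$ for all $j$ and $k$;*

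*(c) $\mathcal B\ge Hb_1\zeta^2$.*

*Moreover, for each $k$ there is an allocation $\lambda^{(k)}$ with $\mathcal B=b_k$ and*

$$\mathcal V=\big(\sqrt{v_k}+K\sqrt c\big)\big(\sqrt{v_k}+(K+H^{-1}1_{\{k\ge1\}})\sqrt c\big).\tag{1}$$

## 4. Freely weighted M-estimates

Ordinary M-estimation ties the weight of a design point to its number of replicates. We now remove this link. Wiens (2000) chose designs and scalar weights jointly; we allow vector weights.

Let $Q$, with rows $q_i^T$, have orthonormal columns spanning the space of fitted responses. Let $L$, with rows $\ell_i^T$, be any $N\times p$ matrix with $L^TQ=I$. At each point with $\ell_i\ne0$, compute the location M-estimate $\hat y_i$ from the replicates. Then predict the response vector by $Q\sum_i\ell_i\hat y_i$.

The $\hat y_i$ are independent, with asymptotic variances $\sigma_M^2/(n\xi_i)$. The asymptotic loss is therefore

$$\frac{\sigma_M^2}n\sum_i\frac{\|\ell_i\|^2}{\xi_i}+\|\tau\|^2+\|L^T\tau\|^2 .$$

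Since $L-Q$ is orthogonal to $Q$, the last two terms have maximum $\kappa^2\|L\|^2/n$. The best design is $\xi_i\propto\|\ell_i\|$, as in Elfving (1952). The criterion becomes

$$\tilde J_a(L)=a\Big(\sum_i\|\ell_i\|\Big)^2+\|L\|^2 .$$

Ordinary M-estimation corresponds to the matrix $L(\xi)$ with rows $\ell_i=\xi_i(\sum_j\xi_jq_jq_j^T)^{-1}q_i$. For this choice,

$$\Big(\sum_i\|\ell_i\|\Big)^2\le\sum_{\xi_i>0}\frac{\|\ell_i\|^2}{\xi_i}=V(\xi),\qquad\|L(\xi)\|^2=B(\xi).\tag{2}$$

Thus $\min\tilde J_a\le\min J_a$.

Convexity of the trade-off for linear estimates is classical (Sacks and Ylvisaker 1978, Donoho 1994). Combined with Kantorovich's inequality, it gives the following contrast with Theorem 1.

**Theorem 4.** *In every model, any minimizer $L_a$ of $\tilde J_a$ satisfies*

$$\frac{\min_L\tilde J_{ra}(L)}{\tilde J_{ra}(L_a)}\ge\frac{4\varrho}{(1+\varrho)^2}.$$

*The constant is best possible, even among models with $p=1$.*

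## 5. Examples and discussion

### 5.1 A jump with two parameters

Consider the scheme with three types, whose vectors, costs and bias coefficients are

$$(e_1;\,1,\,0),\qquad(e_1;\,v,\,2),\qquad(e_2;\,1/2,\,0).$$

Let $1-s^2$ be the share of the second type in the information on the first parameter. As $v\to0$, the frontier tends to the curve

$$(\mathcal V,\mathcal B)=\big((s+2^{-1/2})^2,\ 2(1-s^2)^2\big),\qquad0\le s\le1 .$$

On this curve,

$$\mathcal V+\mathcal B=\tfrac52+2s\,(s-2^{-1/2})^2(s+\sqrt2).\tag{3}$$

There are exactly two minimizers, $(2,\tfrac12)$ and $(\tfrac12,2)$. As $a$ crosses $1$, the optimal variance falls by a factor of four and the bias rises by the same factor.

### 5.2 Huber estimates under Normal errors

The least favourable member of the Huber family is the $L_1$ estimate, with $\varrho=2/\pi$. The worst-case efficiencies are as follows.

| Procedure | Models | Tuned to $\sigma^2$ | Tuned to $\sigma^2\sqrt{\pi/2}$ |
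|---|---|---|---|
| Ordinary M-estimate | all | $.637$ | $.798$ |
| Ordinary M-estimate | any fixed $p\ge2$ | at most $.765$ | at least $.798$ |
| Ordinary M-estimate | $p=1$ | $.868$ | at least $.959$ |
| Freely weighted | all | $.951$ | at least $.987$ |

The last column holds simultaneously for LS and all Huber estimates. With heavy-tailed errors $\varrho$ can be arbitrarily small, and so can the worst-case efficiency of a design tuned to $\sigma^2$.

The worst case does not occur where $\nu$ changes most. Since $M_2\preceq M$, every design has $B\le V$. For $a<a'$, the ratio $J_{a'}/J_a$ therefore lies between $(a'+1)/(a+1)$ and $a'/a$. Hence either minimax design has efficiency at least $(1-\nu)/(1-\nu')$ for the other problem, where $\nu$ and $\nu'$ correspond to $a$ and $a'$.

At the pair $(.5562,.4438)$ singled out by Hu and Wiens, this guarantee is $\sqrt{2/\pi}$. In our examples $a$ is of order $1/\Lambda$, so both values of $\nu$ tend to $1$ and their difference tends to zero. A small change in $\nu$ is thus no evidence of high efficiency. Nor do the examples need large model errors on average: $N$ is of order $\Lambda^2$, so $\kappa^2/N$ is small compared with $\sigma^2$.

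These are worst-case results, and they do not contradict the good behaviour that Hu and Wiens observe in linear and cubic regression. We have not determined the rate at which $E_p(r)$ approaches $\varrho$. Theorem 1 places the difference between constant multiples of $p^{-2}$ and $p^{-1}$.

## Appendix: Proofs

### A.1 Proof of Lemma 1

The allocation determined by $\xi$ has total cost $1$, and gives the same matrix $M$ as $\xi$. The types with $b_t=0$ are the coordinate vectors, so

$$A=\sum_t(n_t/c_t)g_tg_t^T=\Lambda^2(I+O(\Lambda^{-1})).$$

This gives the statement about $V$.

By the Cauchy–Schwarz inequality within each type,

$$M_2\succeq\sum_t(c_t/n_t)\lambda_t^2g_tg_t^T,$$

with equality for even designs. Also $\Lambda c_t/n_t=b_t+O(\Lambda^{-1})$. Since $\lambda_t\le1/c_t$, we have $\sum_t\lambda_t^2g_tg_t^T\preceq M/\min_tc_t$. For even designs it follows that

$$\Lambda\,ch_{\max}(M^{-1}M_2M^{-1})=\mathcal B+O(\Lambda^{-1})\mathcal V .$$

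Combining this with the expression for $A$ completes the proof. $\square$

### A.2 Proof of Lemma 2

The treatment block of $M$ is $\operatorname{diag}(w_j)$, and its Schur complement is $G$. The block inversion formula gives (a).

For (b), let $g=e_j+hu_k$. Then

$$g^TM^{-1}g\ge(g^Te_j)^2/(e_j^TMe_j)=1/w_j .$$

Take $z=g/\|g\|$ in the definition of $\mathcal B$, and keep only the term of type $(j,k)$.

For (c), let $y$ be a unit eigenvector of $W$ for its largest eigenvalue. Put

$$x=(-h\pi_1^Ty,\dots,-h\pi_m^Ty,\ y^T)^T .$$

Then $z=Mx$ has treatment part $0$ and offset part $Gy$, so $\|z\|\le\|W\|+\max_k\mu_k$. For $k\ge1$ define

$$d_{jk}=\lambda_{jk}(e_j+hu_k)^Tx=h\lambda_{jk}(y_k-\pi_j^Ty).$$

The definitions of $\mathcal B$ and $W$ give

$$\sum_{j}\sum_{k\ge1}b_kd_{jk}^2\le\mathcal B\|z\|^2,\qquad h\sum_j\sum_{k\ge1}y_kd_{jk}=y^TWy=\|W\| .$$

By the Cauchy–Schwarz inequality,

$$\|W\|^2\le mh^2\Big(\sum_ky_k^2/b_k\Big)\mathcal B\|z\|^2\le\frac{\mathcal B\|z\|^2}{Hb_1},$$

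which is (c).

Finally, define $\lambda^{(k)}$ by $\lambda_{jk}=m/\sqrt{v_k}$ for all $j$ and $\mu_l=1/\sqrt c$ for all $l$, with no other types used. Its total cost is the first factor in (1). It uses exactly $p$ types, so the vectors $\lambda_tM^{-1}g_t$ form the basis dual to the $g_t$. This dual basis consists of the $e_j$, the $u_l$ with $l\ne k$ and, if $k\ge1$, the vector $u_k-h\sum_je_j$. Hence $\mathcal B=b_k$. The trace $\operatorname{tr}M^{-1}=\sum_t\|\lambda_tM^{-1}g_t\|^2/\lambda_t$ is the second factor in (1). $\square$

### A.3 Proof of Theorem 1

Write $\bar r=1/\varrho>1$. Part (i) requires a preliminary lemma.

**Lemma A.1.** *If $L^TQ=I$, then $\min_\xi J_a(\xi)\le a(\sum_i\|\ell_i\|)^2+4\|L\|_F^2$.*

*Proof.* All sums are over the $i$ with $\ell_i\ne0$. The corresponding $q_i$ span $\mathbb R^p$. Put $X=\sum\|\ell_i\|$, and define $\omega_i$ by

$$1/\omega_i=X/\|\ell_i\|+2/a .$$

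Then $\sum\omega_i\le1$. Let $R=\sum\omega_iq_iq_i^T$ and $\xi=\omega/\sum\omega_i$. The matrix $\tilde L=L(\xi)$ has rows $\tilde\ell_i=\omega_iR^{-1}q_i$.

Both $\sum\ell_i^T\tilde\ell_i/\omega_i$ and $\sum\|\tilde\ell_i\|^2/\omega_i$ equal $\operatorname{tr}R^{-1}$. With $d=\|L-\tilde L\|_F$ this gives

$$V(\xi)\le\operatorname{tr}R^{-1}=\sum\frac{\|\ell_i\|^2}{\omega_i}-\sum\frac{\|\ell_i-\tilde\ell_i\|^2}{\omega_i}\le X^2+\frac2a\big(\|L\|_F^2-d^2\big).$$

Also $B(\xi)=\|\tilde L\|^2\le2\|L\|_F^2+2d^2$. Multiply the first bound by $a$ and add the second. $\square$

**Part (i).** For $a<a'$ we have $J_a\le J_{a'}\le(a'/a)J_a$. Thus a minimax design for either value has efficiency at least $a/a'$ for the other. This proves the statement about $\xi_{a\sqrt r}$.

For the first statement, let $a$ now denote the smaller of the two tuning values. Put $\xi=\xi_a$, $\xi'=\xi_{\bar ra}$ and $J=J_a(\xi)$, and define

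$$\beta=B(\xi)/J,\qquad x=aV(\xi')/J,\qquad y=B(\xi')/J .$$

The optimality of $\xi$ and of $\xi'$ gives

$$x+y\ge1,\qquad\bar rx+y\le\bar r-(\bar r-1)\beta .$$

Consequently,

$$\operatorname{eff}_{\bar ra}(\xi)\ge\frac{1+(\bar r-1)x}{\bar r-(\bar r-1)\beta},\qquad
\operatorname{eff}_a(\xi')\ge\frac1{\bar r-(\bar r-1)(\beta+x)} .$$

Both right-hand sides are at least $\varrho+\varrho(1-\varrho)(\beta+x)$. It suffices to show that $\beta+x\ge\varrho/(500p^2)$, and we may assume that $x\le1/4$.

Apply Lemma A.1 to $(1-t)L(\xi)+tL(\xi')$ with $0\le t\le1$. Use (2), the bound $y\le\bar r$ and $\|\cdot\|_F^2\le p\|\cdot\|^2$ to obtain

$$1\le(1-t/2)^2+4p\big(\sqrt\beta+t\sqrt{\bar r}\big)^2\le1-\tfrac34t+8p\beta+8p\bar rt^2 .$$

The choice $t=3/(64p\bar r)$ gives $\beta\ge9\varrho/(4096p^2)\ge\varrho/(500p^2)$.

**Parts (ii) and (iii).** By enlarging $C$, we may assume that $m=p-1$ is large in terms of $r$. Use the offset scheme with

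$$K=1,\qquad H=4,\qquad v_0=1,\qquad v_1=c=16\bar r/m,\qquad b_1=b\in[1,2\bar r].$$

The value of $b$ is chosen below. Put

$$\Gamma=ch^2m^2=4\bar r,\qquad V_0=(1+\sqrt c)^2\le2,\qquad\delta=32\bar r^3/m .$$

By (1), for $a\in\{1,\bar r\}$,

$$\mathcal J_a(\lambda^{(0)})=aV_0,\qquad\mathcal J_a(\lambda^{(1)})\le b+5\bar rc\le b+3\delta.\tag{A.1}$$

We claim that every allocation belongs to at least one of two classes:

- class I: $\mathcal J_a\ge aV_0-\delta$ for both $a=1$ and $a=\bar r$;
- class II: $\mathcal J_a\ge b-\delta$ for both $a=1$ and $a=\bar r$.

If $\mathcal B>b$, the allocation is in class II. Otherwise Lemma 2(c) gives $2\zeta\le\sqrt{\mathcal B/b}\le1$.

Here $W$, $G$, $\mu$ and $\pi_j$ are scalars, and $\mu=W+G(1-2\zeta)$. Put $\varphi(t)=(1-t)(1+\Gamma t)$. The total cost is at least

$$\sum_j\frac{w_j(1-\pi_j)}{m^2}+c\mu=\sum_j\frac{w_j\varphi(\pi_j)}{m^2}+cG(1-2\zeta).$$

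Lemma 2(a) and the Cauchy–Schwarz inequality now give

$$\sqrt{\mathcal V}\ge\frac1m\sum_j\sqrt{\varphi(\pi_j)}+\sqrt{c(1-2\zeta)}\ge\min_j\sqrt{\varphi(\pi_j)}+\sqrt c\,\big(1-\sqrt{\mathcal B/b}\big).\tag{A.2}$$

Write $\max_j\pi_j=1-s$. There are two cases.

*Case $s\ge1/\Gamma$.* Then $\varphi(\pi_j)\ge1$ for all $j$, so (A.2) gives $\sqrt{\mathcal V}\ge\sqrt{V_0}-\sqrt{c\mathcal B/b}\ge0$. Hence

$$\mathcal J_a\ge aV_0-2a\sqrt{V_0c\mathcal B/b}+\mathcal B\ge aV_0-a^2V_0c/b\ge aV_0-\delta .$$

The allocation is in class I.

*Case $s<1/\Gamma$.* The function $\varphi$ is concave, with $\varphi(0)=1>\Gamma s$ and $\varphi(1-s)\ge\Gamma s$. Thus (A.2) gives $\mathcal V\ge\Gamma s$. Lemma 2(b) gives $\mathcal B\ge b(1-2s-h^2)$. Since $\Gamma\ge2b$, we obtain $\mathcal J_a\ge b-bh^2\ge b-\delta$. The allocation is in class II, and the claim is proved.

We now make three choices of $b$, each lying in $[1,2\bar r]$ for large $m$.

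For (ii) with $r>1$, LS corresponds to $a=1$. Take $b=V_0+2\delta$. By (A.1), any allocation with $\mathcal J_1<\inf\mathcal J_1+\delta$ is outside class II, and hence in class I. Its efficiency at $\bar r$ is at most

$$(V_0+5\delta)/(\bar rV_0-\delta)=\varrho+O(1/m).$$

For (ii) with $r<1$, LS corresponds to $a=\bar r$. Take $b=\bar rV_0-5\delta$. Any allocation with $\mathcal J_{\bar r}<\inf\mathcal J_{\bar r}+\delta$ is outside class I, and hence in class II. Its efficiency at $1$ is at most

$$V_0/(\bar rV_0-6\delta)=\varrho+O(1/m).$$

For (iii), take $b=V_0\sqrt{\bar r}$. In class I the efficiency at $\bar r$ is at most $(b+3\delta)/(\bar rV_0-\delta)$. In class II the efficiency at $1$ is at most $V_0/(b-\delta)$. Both bounds equal $\sqrt\varrho+O(1/m)$.

Finally, fix $m$ and apply Lemma 1, with tuning values $1/\Lambda$ and $\bar r/\Lambda$. For large $\Lambda$, the allocation of every minimax design is within less than $\delta$ of optimal. The efficiency of any design is at most $1+O(\Lambda^{-1})$ times that of its allocation. Taking $\Lambda$ large enough proves (ii) and (iii). $\square$

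### A.4 Proof of Theorem 2

**Lower bound in (i).** A minimax design puts no mass where $q_i=0$, since removing such mass lowers $V$ and leaves $B$ unchanged. The remaining designs correspond one-to-one to the probability vectors $\pi_i\propto\xi_iq_i^2$, and

$$V=\sum_i\pi_i/q_i^2,\qquad B=\sum_i\pi_i^2/q_i^2 .$$

Let $(V,B)$ belong to $\xi_a$, and $(V',B')$ to $\xi_{ra}$. Differentiate $J_a$ along the segment between the two probability vectors, and apply the Cauchy–Schwarz inequality. This gives

$$aV'\ge aV+2B-2\sqrt{BB'} .$$

For $0\le k\le r$ it follows that

$$raV'+B'\ge kaV'+B'\ge kaV+k(2-k)B .$$

Take $k=r$ if $r<1$, and $k=2-\varrho\le r$ if $r>1$. In both cases the right-hand side is at least $\varrho(2-\varrho)(raV+B)$.

**A limiting argument.** The upper bounds use schemes with a small cost $v$. Their lower boundaries converge uniformly to a compact curve as $v\to0$. Fix $a$, let $\Lambda\to\infty$, and then let $v\to0$.

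By Lemma 1, every point of the curve is a limit of rescaled attainable pairs $(V,B)$. Every finite accumulation point of such pairs is coordinatewise at least as large as some point of the curve. Hence the pairs of the minimax designs for $a/\Lambda$ accumulate only at minimizers of $a\mathcal V+\mathcal B$ on the curve. It is therefore enough to bound efficiencies on the curve.

**Upper bound in (i).** Use the two types $(e_1;1,0)$ and $(e_1;v,b)$, and take $a=1$. If the second type has share $t$, then $\mathcal V=1-t+vt$ and $\mathcal B=bt^2$. The limiting curve is $(1-t,bt^2)$.

If $r<1$, take $b=1/2$. The minimizer is $t=1$, where $\mathcal J_r=1/2$. At $t=r$ we have $\mathcal J_r=r-r^2/2$.

If $r>1$, take $b=(2-\varrho)/2$. The minimizer is $t=1/(2-\varrho)$, where $\mathcal J_r=r/2$. At $t=1$ we have $\mathcal J_r=b$.

In both cases the ratio is $\varrho(2-\varrho)$.

**Part (ii).** Use the scheme of §5.1, with its third type replaced by $e_2,\dots,e_p$, each of cost $1/\{2(p-1)^2\}$. If the second type has share $t$ of the information on the first parameter, then $\mathcal B=2t^2$. By the Cauchy–Schwarz inequality, the least variance for this share is $(\sqrt{1-t+vt}+2^{-1/2})^2$. The limiting curve is therefore that of §5.1.

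Comparing the optimality inequalities at $a$ and at $1$ shows that minimizers on the curve have $\mathcal V\ge2$ if $a<1$, and $\mathcal V\le1/2$ if $a>1$. By (3) and compactness, they tend to $(2,\tfrac12)$ as $a\uparrow1$ and to $(\tfrac12,2)$ as $a\downarrow1$.

Use the first limit if $r>1$ and the second if $r<1$. In either case, comparison with the other point bounds the efficiency by $(1+4\varrho)/(4+\varrho)$. $\square$

### A.5 Proofs of Theorem 3 and Corollary 1

We may assume that $K\ge1$, by adding a corner with $b_1=1$ and $v_1$ just below $v_0$ if necessary and reducing $\varepsilon$. Use the offset scheme with $H=4b_K/b_1$ and $c=m^{-1/2}$, and put $\eta=m^{-1/4}$. By (1), the pair $(\mathcal V,\mathcal B)$ of $\lambda^{(k)}$ tends to $(v_k,b_k)$ as $m\to\infty$.

Now take any allocation, scaled to have total cost $1$. Let $k^*$ be the largest $k\ge0$ for which

$$\mathcal B\ge b_k(1-\eta)^2/(1+h^2).$$

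Suppose that $k>k^*$. Then $\mathcal B<b_K$, so Lemma 2(c) gives $\zeta\le1/2$. Thus $\|W\|\le\max_l\mu_l\le1/c$. Lemma 2(b) gives $\pi_{jk}<1-\eta$ for every $j$. Therefore

$$h^2\eta\sum_j\lambda_{jk}\le h^2\sum_j\lambda_{jk}(1-\pi_{jk})=W_{kk}\le1/c,$$

and so $\sum_j\lambda_{jk}\le Hm^{7/4}$.

The cost constraint bounds the total allocation to instruments $k\le k^*$ by $m^2/v_{k^*}$. By Lemma 2(a),

$$\mathcal V\ge\frac{m^2}{\sum_jw_j}\ge\frac1{v_{k^*}^{-1}+KHm^{-1/4}} .$$

For large $m$, both assertions of the theorem thus hold for the scheme, with $\varepsilon/2$ in place of $\varepsilon$.

Fix such an $m$ and apply Lemma 1 with $\Lambda$ large. Designs with $\mathcal V\ge v_0+1$ satisfy (ii) with $k=0$. For all other designs, the errors in Lemma 1 are small enough to preserve the inequalities. This proves Theorem 3.

For the corollary, take $0<\eta<1/(10T)$ and $\varepsilon=\eta/4$. Use the corners

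$$(1,0),\qquad(4\eta,\,1-\eta),\qquad(\eta,1),$$

and impose the bound $\bar B\le1-\eta/2$. The design at the middle corner meets the bound, with $\bar V\le5\eta$.

The convex combination of the outer corners with weights $2\eta$ and $1-2\eta$ lies below the middle corner by at least $\eta$ in each coordinate. Hence, for every $\nu$, one of the two outer designs is strictly better than any design that satisfies Theorem 3(ii) with $k=1$. A design that satisfies it with $k=2$ violates the bound.

A minimax design meeting the bound therefore has $\bar V\ge1-\varepsilon\ge1/2$. This exceeds $5\eta T$. $\square$

### A.6 Proof of Theorem 4

Put $x=\sqrt a\sum_i\|\ell_i\|$ and $y=\|L\|$ at $L=L_a$. Let $x',y'$ be the same quantities at any other feasible $L'$. Both are norms, so optimality along the segment from $L_a$ to $L'$ gives

$$x^2+y^2\le\big((1-t)x+tx'\big)^2+\big((1-t)y+ty'\big)^2,\qquad0\le t\le1 .$$

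Differentiating at $t=0$ gives $x^2+y^2\le xx'+yy'$. By the Cauchy–Schwarz inequality,

$$\frac{rx'^2+y'^2}{rx^2+y^2}\ge\frac{(x^2+y^2)^2}{(x^2/r+y^2)(rx^2+y^2)}\ge\frac{4r}{(1+r)^2}=\frac{4\varrho}{(1+\varrho)^2}.$$

The second step is Kantorovich's inequality. Here it follows by applying the arithmetic–geometric mean inequality to $x^2+ry^2$ and $rx^2+y^2$.

For sharpness, take the model built from the types $(e_1;1,0)$ and $(e_1;v,1)$. By convexity the optimal $\ell_i$ are constant within types. Let $t$ be the sum of $\ell_iq_i$ over the second type. As $\Lambda\to\infty$,

$$\tilde J_{a/\Lambda}/\Lambda\to a\big(|1-t|+\sqrt v\,|t|\big)^2+t^2 .$$

As $v\to0$, this tends to $a(1-t)^2+t^2$. All these functions are convex and the last has a unique minimizer, so the minimizers converge. For $a=1$ the minimizer is $t=1/2$. Its loss at $r$ is $(1+r)/4$, whereas the minimum at $r$ is $r/(1+r)$. The ratio is $4r/(1+r)^2$. $\square$
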